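\documentclass[oneside,english]{amsart}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\sdd}{\textsc{sdd}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Sharp Bounds for Element SDD Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a symmetric positive semidefinite matrix of order $n\geq3$ whose
null space consists of the constant vectors. Discarding its positive
off-diagonal entries and restoring the zero row sums gives a symmetric
diagonally dominant (\sdd) matrix $A_+$. We improve the bound
$\kappa(A,A_+)\leq\sqrt n\,\kappa(A)$ of Avron, Shklarski and Toledo to
\[
\kappa(A,A_+)\leq\tfrac12+\sqrt{\tfrac14+\tfrac{n-2}{8}(\kappa(A)-1)^2}\,.
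\]
The coefficient $(n-2)/8$ is optimal for every $n\geq4$, and the bound is
asymptotically tight as $n\to\infty$ for every fixed $\kappa(A)>1$. We also
determine, for each $n$ and $\kappa(A)$, the exact worst-case quality of the
best \sdd{} approximation.
\end{abstract}
\maketitle

\section{Introduction}

A scalar elliptic finite element system can be preconditioned by replacing
each element matrix with a symmetric diagonally dominant (\sdd)
matrix~\cite{ACST,BHV}. A cheap replacement, which creates no new nonzeros, is
the matrix $A_+$ that keeps only the negative off-diagonal entries of the
element matrix $A$. Avron, Shklarski and Toledo~\cite[Lemma~5]{AST},
following~\cite{Shk}, proved that
\begin{equation}\label{eq:old}
\kappa(A,A_+)\leq\sqrt n\,\kappa(A)
\end{equation}
for positive semidefinite $A$ of order $n$ whose null space consists of the
constant vectors. We are not aware of a later improvement. The other
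guarantees that we know of concern different approximations. For instance, the
uniformly weighted clique has quality $\kappa(A)$~\cite{ACST}, and Boman,
Hendrickson and Vavasis~\cite{BHV} bound the quality of a star in terms of the
mesh and the quadrature rule.

This note gives a sharp form of~\eqref{eq:old}. Under the same assumptions, and
for $n\geq3$, Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:new}
\kappa(A,A_+)\leq\Psi_n(\kappa(A)),\qquad
\Psi_n(\kappa)=\frac12+\sqrt{\frac14+\frac{n-2}{8}(\kappa-1)^2}\,.
\end{equation}
In particular, $\sqrt n$ can be replaced in~\eqref{eq:old} by
$\max\{1,\sqrt{(n-2)/8}\}$. So on elements with at most ten nodes, such as
quadratic tetrahedra, $A_+$ is never worse than the uniform clique. The theorem
also gives a bound independent of $n$ when each row has a bounded number of
positive entries, and it shows how the bound decreases when $A$ is close to an
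\sdd{} matrix. Theorem~\ref{thm:tight} supplies lower bounds. They show that
$(n-2)/8$ is the optimal coefficient in~\eqref{eq:new} for every $n\geq4$, and
that for fixed $\kappa>1$ the worst case is asymptotic to
$(\kappa-1)\sqrt{n/8}$. Before that, Section~\ref{sec:best} shows that the worst
case for the \emph{best} \sdd{} approximation is exactly
$\max\{1,(1-2/n)\kappa\}$.

We use the following terminology. Throughout, $n\geq3$, $\one$ is the all-ones
vector, $e_i$ is the $i$th unit vector, and $P=I-\frac1n\one\one^T$. We write
$B\preceq A$ when $A-B$ is positive semidefinite.

\begin{defn}
An \emph{element matrix} is a real symmetric positive semidefinite $n$-by-$n$
matrix with null space $\operatorname{span}(\one)$. For element matrices $A$ and
$B$ let
\[
\kappa(A,B)=\max_y\frac{y^TAy}{y^TBy}\cdot\max_y\frac{y^TBy}{y^TAy}\,,
\]
where $y$ ranges over the nonconstant vectors, and let $\kappa(A)=\kappa(A,P)$.
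The \emph{approximability} $\chi(A)$ is the infimum of $\kappa(A,B)$ over all
\sdd{} element matrices $B$.
\end{defn}

These condition numbers agree with those of~\cite{AST}. For a symmetric matrix
$W$ with entries of either sign, put
\[
L(W)=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^T .
\]
If $W\one=0$, then $L(W)=-W$. A symmetric matrix $B$ is \sdd{} if
$b_{ii}\geq\sum_{j\neq i}|b_{ij}|$ for all $i$. When $B\one=0$, this holds
exactly when no off-diagonal entry is positive.

\section{Approximability at a Given Condition Number}\label{sec:best}

\subsection{Approximability vs. Conditioning}

None of our quantities changes when $A$ is multiplied by a positive scalar. In
the upper bounds we therefore assume that the smallest nonzero eigenvalue of
$A$ is $1$. With $\kappa=\kappa(A)$ we can then write
\begin{equation}\label{eq:normal}
A=P+(\kappa-1)X,\qquad 0\preceq X\preceq P .
\end{equation}
Any matrix with $0\preceq X\preceq P$ satisfies $X\one=0$. It also satisfies,
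for all vectors $y,z$ and all real $\nu$,
\begin{equation}\label{eq:polar}
4y^TXz\leq(y+z)^TX(y+z)\leq\|P(y+z)\|_2^2\leq\|y+z-\nu\one\|_2^2 .
\end{equation}
Since $\|P(e_i+e_j)\|_2^2=2-4/n$ for $i\neq j$, a special case is
\begin{equation}\label{eq:entry}
x_{ij}\leq\frac{n-2}{2n}\qquad(i\neq j).
\end{equation}
This is enough to sharpen the uniform-clique bound $\chi(A)\leq\kappa(A)$.

\begin{lem}\label{lem:best}
Every element matrix satisfies $\chi(A)\leq\max\{1,(1-2/n)\kappa(A)\}$.
\end{lem}

\begin{proof}
Write $A$ as in~\eqref{eq:normal}, and let $\delta=\min\{\kappa-1,2/(n-2)\}$ and
$B=P+\delta X$. By~\eqref{eq:entry}, the element matrix $B$ has no positive
off-diagonal entry, so it is \sdd. The generalized eigenvalues of $(A,B)$ on
$\one^\perp$ have the form $(1+(\kappa-1)\mu)/(1+\delta\mu)$, where
$\mu\in[0,1]$ is an eigenvalue of $X$. They lie between $1$ and
$\kappa/(1+\delta)=\max\{1,(1-2/n)\kappa\}$.
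\end{proof}

\subsection{Extremal Inapproximability}

Lemma~\ref{lem:best} is attained for all $n$ and $\kappa$. The next example
extends the obtuse triangle of~\cite[Example~3]{AST} to any order, using the
same two-vector argument.

\begin{example}\label{ex:pair}
Let $\kappa\geq1$, $v=e_1-e_2$, $u=e_1+e_2$, and
\[
A=\kappa P-\frac{\kappa-1}{2}\,vv^T .
\]
This is an element matrix with $\kappa(A)=\kappa$, $v^TAv=2$ and
$u^TAu=(2-4/n)\kappa$. Since $u_i=|v_i|$, we have $|u_i-u_j|\leq|v_i-v_j|$ for
all $i,j$. Every \sdd{} element matrix $B$ therefore satisfies
$u^TBu\leq v^TBv$, and
\[
\kappa(A,B)\geq\frac{u^TAu}{u^TBu}\cdot\frac{v^TBv}{v^TAv}
\geq\Bigl(1-\frac2n\Bigr)\kappa .
\]
Hence $\chi(A)=\max\{1,(1-2/n)\kappa\}$.
\end{example}

\section{A Sharp Analysis of the Simple Heuristic}

\subsection{Upper Bounds}

We begin with a precise description of the heuristic.

\begin{defn}
(\cite{ACST,AST}) For an element matrix $A$, let
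\[
A_-=\sum_{i<j}\max\{a_{ij},0\}\,(e_i-e_j)(e_i-e_j)^T,\qquad A_+=A+A_- .
\]
\end{defn}

The off-diagonal entries of $A_+$ are $\min\{a_{ij},0\}$. Since $A_+\one=0$ and
$A\preceq A_+$, it is an \sdd{} element matrix. Our bounds involve the concave
function
\[
\gamma_n(t)=\sqrt{t\Bigl(1-\frac{2t}{n}\Bigr)\Bigl(1-\frac2n\Bigr)},
\qquad 0\leq t\leq \frac n2 .
\]
Note that $\gamma_n(1)=1-2/n$ and that
\begin{equation}\label{eq:gamma}
\gamma_n(t)^2\leq\min\{t,(n-2)/8\}.
\end{equation}

\begin{thm}\label{thm:main}
Let $A$ be an element matrix of order $n\geq3$, and let $\kappa=\kappa(A)$. Let
$s\geq1$ be an integer such that no row of $A$ has more than $s$ positive
off-diagonal entries (one may always take $s=n$), and let $r=\min\{s,n/2\}$.
Then
\begin{equation}\label{eq:master}
\kappa(A,A_+)\leq\max\Bigl\{1,\ \max_{1\leq t\leq r}
\Bigl(1-\frac{2t}{n}+(\kappa-1)\gamma_n(t)\Bigr)\Bigr\},
\end{equation}
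where $t$ is real. Furthermore:
\begin{enumerate}
\item[(a)] $\kappa(A,A_+)\leq\Psi_n(\kappa)\leq1+\sqrt{(n-2)/8}\,(\kappa-1)$.
\item[(b)] If $s=1$ or $(n-4)\kappa\leq n$, then
$\kappa(A,A_+)\leq\max\{1,(1-2/n)\kappa\}$.
\item[(c)] With $c=\sqrt{\min\{s,(n-2)/8\}}$,
\[
\kappa(A,A_+)\leq1+c\Bigl(1-\frac1{\chi(A)}\Bigr)\kappa\leq1+c(\kappa-1).
\]
\end{enumerate}
\end{thm}

The proof of~\eqref{eq:old} in~\cite{AST} bounds $\|A_+\|_2$ by the absolute sum
of one row. We bound $A_-$ instead, and we use two rows that share the columns
between them. The next lemma makes this possible. It is a form of the classical
ergodicity-coefficient bound~\cite{BDS}; see~\cite{Rojo} for weighted
Laplacians. We include the proof because we need weights of both signs.

\begin{lem}\label{lem:rows}
For every real symmetric $n$-by-$n$ matrix $W$ there are indices $i\neq j$ and a
partition of $\{1,\dots,n\}$ into sets $T_i$ and $T_j$, with $i\notin T_i$ and
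$j\notin T_j$, such that
\[
L(W)\preceq\Bigl(\sum_{k\in T_i}w_{ik}+\sum_{k\in T_j}w_{jk}\Bigr)P .
\]
\end{lem}

\begin{proof}
Let $\lambda$ be the largest eigenvalue of $L(W)$ on $\one^\perp$, so that
$L(W)\preceq\lambda P$, and let $y\perp\one$ be an eigenvector for it. Let $y_i$
be a largest and $y_j$ a smallest entry of $y$. Then $y_i>y_j$, and
$\tau_k=(y_i-y_k)/(y_i-y_j)$ lies in $[0,1]$. Subtract row $j$ of
$L(W)y=\lambda y$ from row $i$ and divide by $y_i-y_j$. This gives
\[
\lambda=2w_{ij}+\sum_{k\neq i,j}\bigl(\tau_kw_{ik}+(1-\tau_k)w_{jk}\bigr)
\leq2w_{ij}+\sum_{k\neq i,j}\max\{w_{ik},w_{jk}\}.
\]
Let $T_i$ consist of $j$ and of all $k\neq i,j$ with $w_{ik}\geq w_{jk}$, and let
$T_j$ be its complement.
\end{proof}

The main step is to apply Lemma~\ref{lem:rows} after adding a suitable
semidefinite matrix to $A_-$. The addition cannot decrease the largest
eigenvalue, but it improves the two-row estimate.

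\begin{lem}\label{lem:key}
Let $A$, $s$ and $r$ be as in Theorem~\ref{thm:main}. Suppose that
$0\preceq X\preceq P$, $\Delta>0$ and $\alpha\geq0$ satisfy
\begin{equation}\label{eq:hyp}
a_{k\ell}\leq\Delta x_{k\ell}-\frac{\alpha}{n}\qquad\text{for all }k\neq\ell .
\end{equation}
Let $\varphi(t)=\Delta\gamma_n(t)-2\alpha t/n$ and
$\theta=\max\{0,\max_{1\leq t\leq r}\varphi(t)\}$. Then $A_-\preceq\theta P$.
\end{lem}

\begin{proof}
We first choose the parameters. Fix a maximizer $t$ of $\varphi$ on $[1,r]$.
Since $\varphi(n/2)=-\alpha<\varphi(1)$, we have $t<n/2$, so $\varphi$ is
differentiable at $t$. Put
\[
p=\frac{2t}{n},\qquad \rho=\sqrt{\frac{t(n-2t)}{n-2}},\qquad
\nu=\frac{2\rho}{n},\qquad \beta=p-\nu .
\]
From $1\leq t<n/2$ we get $0<\rho\leq\sqrt t\leq t$, and hence $\beta\geq0$.
Direct substitution gives
\begin{equation}\label{eq:ident}
t(1-p)=\Bigl(1-\frac2n\Bigr)\rho^2,\qquad
\gamma_n(t)=\Bigl(1-\frac2n\Bigr)\rho,\qquad
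\gamma_n'(t)=\frac{1-2p}{2\rho}.
\end{equation}

Let $w_{k\ell}=\max\{a_{k\ell},0\}-\beta\Delta x_{k\ell}$. Since $L(X)=-X$, we
have $L(W)=A_-+\beta\Delta X$. With $i$, $j$, $T_i$ and $T_j$ from
Lemma~\ref{lem:rows},
\[
A_-\preceq L(W)\preceq\omega P,\qquad
\omega=\sum_{k\in T_i}w_{ik}+\sum_{k\in T_j}w_{jk}.
\]
It remains to prove that $\omega\leq\theta$.

For $\ell\in\{i,j\}$ let $S_\ell=\{k\in T_\ell:a_{\ell k}>0\}$ and
$g_\ell=\one_{S_\ell}-\beta\one_{T_\ell}$, where $\one_S$ is the indicator vector
of $S$. Let $\sigma=(|S_i|+|S_j|)/2$. The sets $S_i$ and $S_j$ are disjoint and
have at most $s$ members each, so $\sigma\leq r$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:omega}
\omega\leq\Delta\bigl(e_i^TXg_i+e_j^TXg_j\bigr)-\frac{2\alpha\sigma}{n}.
\end{equation}
Because $\ell\notin T_\ell$, the vector $\rho e_\ell+g_\ell-\nu\one$ equals $1-p$
on $S_\ell$, $-p$ on $T_\ell\setminus S_\ell$, $\rho-\nu$ at $\ell$, and $-\nu$
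elsewhere. Inequality~\eqref{eq:polar} with $y=\rho e_\ell$ and $z=g_\ell$ thus
reads
\[
4\rho\,e_\ell^TXg_\ell\leq
|S_\ell|(1-2p)+|T_\ell|p^2+(n-|T_\ell|)\nu^2+\rho^2-2\rho\nu .
\]
We add the inequalities for $\ell=i$ and $\ell=j$. Using $|T_i|+|T_j|=n$,
$np^2=2tp$ and~\eqref{eq:ident}, we obtain
\begin{align*}
4\rho\bigl(e_i^TXg_i+e_j^TXg_j\bigr)
&\leq2\sigma(1-2p)+np^2+n\nu^2+2\rho^2-4\rho\nu\\
&=2(\sigma-t)(1-2p)+2t(1-p)+2\Bigl(1-\frac2n\Bigr)\rho^2\\
&=4\rho\bigl(\gamma_n(t)+\gamma_n'(t)(\sigma-t)\bigr).
\end{align*}
Together with~\eqref{eq:omega}, this yields
\[
\omega\leq\varphi(t)+\varphi'(t)(\sigma-t).
\]

There are three cases. If $\sigma\geq1$, then $\sigma\in[1,r]$, and
$\varphi'(t)(\sigma-t)\leq0$ because $t$ is a maximizer on this interval. If
$\sigma<1<t$, then maximality gives $\varphi'(t)\geq0$, and again
$\varphi'(t)(\sigma-t)\leq0$. In both cases $\omega\leq\varphi(t)\leq\theta$.
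Finally, let $\sigma<1=t$. Then $\rho=1$, $\beta=0$ and $|S_i|+|S_j|\leq1$, so
$\omega$ is either zero or a single off-diagonal entry of $A$.
By~\eqref{eq:hyp} and~\eqref{eq:entry}, such an entry is at most
$\varphi(1)/2\leq\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $A$ as in~\eqref{eq:normal}. If $\kappa=1$, then $A=A_+=P$ and all
claims hold, so let $\kappa>1$. Since $P\preceq A$, an inequality
$A_-\preceq\theta P$ with $\theta\geq0$ implies
$A\preceq A_+\preceq(1+\theta)A$, and hence $\kappa(A,A_+)\leq1+\theta$.
By~\eqref{eq:normal}, hypothesis~\eqref{eq:hyp} holds with $\Delta=\kappa-1$ and
$\alpha=1$. Lemma~\ref{lem:key} now gives~\eqref{eq:master}.

For (a), put $u=1-4t/n\in[-1,1]$. By the Cauchy--Schwarz inequality,
\[
1-\frac{2t}{n}+(\kappa-1)\gamma_n(t)
=\frac12+\frac u2+(\kappa-1)\sqrt{\frac{n-2}{8}}\sqrt{1-u^2}
\leq\Psi_n(\kappa).
\]
Also $1\leq\Psi_n(\kappa)$. The second inequality in (a) is the subadditivity of
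the square root.

For (b), the concave function maximized in~\eqref{eq:master} has value
$(1-2/n)\kappa$ at $t=1$. Its derivative there is
\[
-\frac2n+\frac{\kappa-1}{2}\Bigl(1-\frac4n\Bigr)=\frac{(n-4)\kappa-n}{2n}.
\]
Under either hypothesis of (b), its maximum on $[1,r]$ is therefore attained at
$t=1$.

For (c), take any $\xi>\chi(A)$. There is an \sdd{} element matrix $B$ that,
after scaling, satisfies $B\preceq A\preceq\xi B$. With
$\Delta=(1-1/\xi)\kappa>0$,
\[
0\preceq A-B\preceq(1-1/\xi)A\preceq\Delta P .
\]
The off-diagonal entries of $B$ are nonpositive, so~\eqref{eq:hyp} holds with
$X=(A-B)/\Delta$ and $\alpha=0$. Lemma~\ref{lem:key} and~\eqref{eq:gamma} give
$\kappa(A,A_+)\leq1+c\Delta$. Letting $\xi$ decrease to $\chi(A)$ proves the first
inequality. The second follows from $\chi(A)\leq\kappa$.
\end{proof}

\subsection{Extremal Examples}

The next example shows that $\gamma_n$ is the right function
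in~\eqref{eq:master}. It is built from symmetric designs. These are also the
extremal objects in the bounds on graph energy of Koolen and Moulton~\cite{KM}
and of van Dam, Haemers and Koolen~\cite{DHK}.

For integers $1\leq k<m$, a \emph{symmetric $(m,k)$-design} is an $m$-by-$m$
matrix $N$ of zeros and ones, with all row and column sums equal to $k$, such
that
\[
NN^T=N^TN=(k-\lambda)I+\lambda\one\one^T,\qquad \lambda=\frac{k(k-1)}{m-1}.
\]
We need two classical families~\cite{LW}. The Paley designs have $k=(m-1)/2$ and
exist for every prime $m\equiv3\pmod4$. The projective planes have $m=q^2+q+1$
and $k=q+1$, and exist for every prime $q$.

\begin{example}\label{ex:design}
Let $N$ be a symmetric $(m,k)$-design, let $n\geq2m+1$, and let
$1\leq\xi\leq\kappa$. We construct an element matrix $A$ of order $n$, with at
most $k$ positive off-diagonal entries in each row, such that
$\kappa(A)=\kappa$, $\chi(A)\leq\xi$, and
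\begin{equation}\label{eq:lower}
\kappa(A,A_+)\geq1-\frac{2k}{n}+\Bigl(1-\frac1\xi\Bigr)\kappa\,\gamma_{2m}(k).
\end{equation}
For $\xi=\kappa$ this is the expression in~\eqref{eq:master} at $t=k$, with
$\gamma_{2m}$ in place of $\gamma_n$.

Let $P_m=I-\frac1m\one\one^T$ have order $m$, and let
$H=(N-\frac km\one\one^T)/\sqrt{k-\lambda}$. Then $H\one=H^T\one=0$ and
$HH^T=H^TH=P_m$. With blocks of sizes $m$, $m$ and $n-2m$, define
\[
Q=\begin{bmatrix}P_m&0&0\\0&P_m&0\\0&0&0\end{bmatrix},\qquad
Z=\begin{bmatrix}0&H&0\\H^T&0&0\\0&0&0\end{bmatrix}.
\]
We have $Q\one=0$, $Z^2=Q$ and $QZ=ZQ=Z$. Hence $P-Q$, $\frac12(Q-Z)$ and
$\frac12(Q+Z)$ are mutually orthogonal projectors with sum $P$. Their ranks are
$n-2m+1$, $m-1$ and $m-1$. Put $\Delta=(1-1/\xi)\kappa$ and
\[
B=P+\Bigl(\frac\kappa\xi-1\Bigr)Q,\qquad A=B+\frac\Delta2(Q+Z).
\]
On the ranges of the three projectors, $A$ has eigenvalues $1$, $\kappa/\xi$,
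$\kappa$, and $B$ has eigenvalues $1$, $\kappa/\xi$, $\kappa/\xi$. So both are
element matrices, $\kappa(A)=\kappa$, and $\kappa(A,B)=\xi$. Neither $P$ nor $Q$
has a positive off-diagonal entry, so $B$ is \sdd{} and $\chi(A)\leq\xi$.

Above the diagonal, $A$ can be positive only in the $mk$ positions $(i,m+j)$
with $N_{ij}=1$. Since $k-\lambda=k(m-k)/(m-1)$, each of these entries equals
\[
h=-\frac1n+\frac\Delta2\cdot\frac{1-k/m}{\sqrt{k-\lambda}}
=-\frac1n+\frac{\Delta\,\gamma_{2m}(k)}{2k}.
\]
Let $y$ be $1$ on the first block, $-1$ on the second, and $0$ on the third. Then
$Py=y$ and $Qy=Zy=0$, so $y^TAy=2m$, whereas $y^TA_-y=4mk\max\{h,0\}$. The last
row of $A$ has no positive off-diagonal entry, so $e_n^TA_+e_n=e_n^TAe_n$. It
follows that
\[
\kappa(A,A_+)\geq\frac{e_n^TAe_n}{e_n^TA_+e_n}\cdot\frac{y^TA_+y}{y^TAy}
\geq1+2kh,
\]
which is~\eqref{eq:lower}.
\end{example}

We now compare the two examples with Theorem~\ref{thm:main}. Let $F_n(\kappa)$ be
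the supremum of $\kappa(A,A_+)$ over the element matrices of order $n$ with
$\kappa(A)=\kappa$.

\begin{thm}\label{thm:tight}
The following hold for all $1\leq\xi\leq\kappa$.
\begin{enumerate}
\item[(a)] If $(n-4)\kappa\leq n$, then $F_n(\kappa)=\max\{1,(1-2/n)\kappa\}$. In
particular, $F_3(\kappa)=\max\{1,\kappa/3\}$ and $F_4(\kappa)=\max\{1,\kappa/2\}$.
\item[(b)] If $n=2m+1$ for a prime $m\equiv3\pmod4$, then
\[
\frac12+\sqrt{\frac{n-4}{8}}\,(\kappa-1)\leq F_n(\kappa)\leq\Psi_n(\kappa).
\]
For fixed $\kappa>1$, the difference between the two bounds tends to zero as
$n\to\infty$.
\item[(c)] For every $n\geq7$ there is an element matrix $A$ of order $n$ with
$\kappa(A)=\kappa$, $\chi(A)\leq\xi$ and
\[
\kappa(A,A_+)\geq\frac12+(1-\varepsilon_n)\sqrt{\frac n8}
\Bigl(1-\frac1\xi\Bigr)\kappa ,
\]
where $\varepsilon_n\to0$ depends only on $n$. In particular,
$F_n(\kappa)\sim(\kappa-1)\sqrt{n/8}$ for fixed $\kappa>1$.
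\item[(d)] For all integers $s\geq3$ and $n\geq2s^2$ there is an element matrix
$A$ of order $n$, with at most $s$ positive off-diagonal entries in each row,
such that $\kappa(A)=\kappa$, $\chi(A)\leq\xi$ and
\[
\kappa(A,A_+)\geq(1-\eta_s)\Bigl(1+\sqrt s\Bigl(1-\frac1\xi\Bigr)\kappa\Bigr),
\]
where $\eta_s\to0$ depends only on $s$.
\end{enumerate}
Moreover, for every $n\geq4$, inequality~\eqref{eq:new} fails for some element
matrix if $(n-2)/8$ is replaced by a smaller nonnegative number.
\end{thm}

\begin{proof}
Since $\chi(A)\leq\kappa(A,A_+)$, part (a) follows from Example~\ref{ex:pair} and
Theorem~\ref{thm:main}(b).

For (b) and (c) we use a Paley design in Example~\ref{ex:design}. Then
$2k/n\leq1/2$ and
\[
\gamma_{2m}(k)^2=\frac{m-1}{4}\Bigl(1-\frac1{m^2}\Bigr)\geq\frac{2m-3}{8}.
\]
Taking $n=2m+1$ and $\xi=\kappa$ in~\eqref{eq:lower} gives the lower bound in (b).
The two bounds there differ by at most
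$(1+(\kappa-1)^2)/\bigl((\kappa-1)\sqrt{8(n-4)}\bigr)$ when $\kappa>1$. For (c),
let $m$ be the largest prime with $m\equiv3\pmod4$ and $2m+1\leq n$. The prime
number theorem for arithmetic progressions gives $2m/n\to1$, and the inequality
follows from~\eqref{eq:lower}. The case $\xi=\kappa$, together with
Theorem~\ref{thm:main}(a), gives the asymptotic formula.

For (d) we use the projective plane whose order $q$ is the largest prime below
$s$. Then $k\leq s$, $2m+1\leq2(q+1)^2\leq n$, and $2k/n\leq1/s$. By the prime
number theorem, $\gamma_{2m}(k)^2=k(1-k/m)(1-1/m)$ is asymptotic to $s$ as
$s\to\infty$. So (d) also follows from~\eqref{eq:lower}.

For the last claim, write $K=\kappa(A,A_+)\geq1$. Inequality~\eqref{eq:new} is
equivalent to
\[
K(K-1)\leq\frac{n-2}{8}(\kappa-1)^2 .
\]
If $n\geq5$ and $\kappa=n/(n-4)$, the matrix of Example~\ref{ex:pair} has
$K=(n-2)/(n-4)$, and both sides equal $2(n-2)/(n-4)^2$. If $n=4$ and
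$\kappa\geq2$, it has $K=\kappa/2$, and the ratio of the two sides tends to $1$
as $\kappa\to\infty$.
\end{proof}

It was known that $A_+$ can be a poor approximation of a well-approximable
matrix: \cite[Example~6]{AST} has $\chi(A)<9$, $\kappa(A)\geq8\epsilon^{-2}$, and
a lower bound of about $\epsilon^{-1}$ on $\kappa(A,A_+)$. Part (c) with $\xi=2$
shows that the loss can be of the full order $\sqrt n\,\kappa(A)$ even when
$\chi(A)\leq2$. On the other hand, part (a) and Example~\ref{ex:pair} show that for
three- and four-node elements no method has a better guarantee than $A_+$ in
terms of $\kappa(A)$ alone.

For $n\geq5$ and $\kappa>n/(n-4)$ we have not determined $F_n(\kappa)$ exactly.
Also, our lower bounds concern the whole class of matrices covered
by~\eqref{eq:old}. A particular family of two- or three-dimensional elements may
admit a better bound.

\end{document}
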